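# Optimal Reproducibility and Gradient Complexity with Inexact Query Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory of reproducible optimization models numerical error as a perturbation of the gradient. We ask what happens when the gradient is exact but is evaluated up to distance $\delta$ from the requested point. For smooth convex minimization to accuracy $\epsilon$ with $T$ queries, the optimal squared deviation between two runs is $\Theta(\delta^2/\epsilon+\delta^2/(\epsilon^2T))$, once $T$ exceeds the accelerated complexity by a logarithmic factor. Acceleration therefore has a polynomial price, and optimal reproducibility requires $\Omega(1/\epsilon)$ queries. The lower bound holds for every randomized algorithm, even if the shifts are unbiased and revealed to it. Smooth convex-concave minimax problems are strictly less reproducible, with optimal deviation $\Theta(\delta^2/\epsilon^2)$. If the shifts are revealed, an extragradient method with error feedback improves this to the optimal $\Theta(\delta^2/\epsilon)$ at near-optimal complexity. For minimization with revealed shifts and unlimited queries, we also determine the dependence on the dimension.

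## 1 Introduction

Two executions of the same training code often return different models. Ahn et al. [1] measure this effect by the squared distance between the outputs of two $\epsilon$-accurate runs. For gradients with additive error $\delta$, they obtained deviation $\Theta(\delta^2/\epsilon^2)$ and conjectured that attaining it takes $\Omega(1/\epsilon)$ iterations. Zhang, Yang, Karbasi and He [2] showed that regularization largely reconciles reproducibility with fast convergence, and they extended the theory to minimax problems.

These gradient models corrupt the oracle's answer. Numerical analysis often takes a different view, in which a backward stable routine returns the exact answer for a slightly wrong input [3]. Mixed-precision training, for example, computes gradients at a rounded copy of the weights [4]. For smooth objectives this is a special kind of additive error, so the known upper bounds apply. The lower bounds do not, since moving a query cannot change the gradient of a linear function. Our first question is: *If every gradient is exact and only its location is uncertain, does acceleration cost reproducibility?*

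The second question comes from a coincidence in [2]. Minimization and minimax problems have the same optimal deviation under all three oracles studied there, and each minimax lower bound is obtained by giving the second player a single action. *Can a second player ever make a problem less reproducible?*

We show that both answers are yes.

### 1.1 Our Contributions

**Table 1.** Smooth convex minimization with inexact query points. The bounds hold for all three oracles in Definition 1. The first two rows treat the shift as an additive gradient error.

| Algorithm | Queries | Reproducibility | Tolerated $\delta$ |
|---|---|---|---|
| Gradient descent [1] | $O(1/\epsilon)$ | $O(\delta^2/\epsilon^2)$ | $O(\epsilon)$ |
| Regularized accelerated method [2] | $\tilde O(1/\sqrt\epsilon)$ | $O(\delta^2/\epsilon^{2.5})$ | $O(\epsilon^{5/4})$ |
| Algorithm 1 (Thm. 3.1) | any $T\gtrsim\log(1/\delta)/\sqrt\epsilon$ | $O(\delta^2/\epsilon+\delta^2/(\epsilon^2T))$ | $O(\min\{\sqrt\epsilon,\epsilon\sqrt T\})$ |
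| Lower bound (Thms. 3.2, 3.3) | any $T$ | $\Omega(\delta^2/\epsilon+\delta^2/(\epsilon^2T))$ | |

**Table 2.** Reproducibility for smooth convex-concave minimax problems. Both algorithms use $\tilde O(1/\epsilon)$ queries. The lower bounds allow any number.

| Algorithm | Silent oracle | Reporting oracle | Unbiased oracle |
|---|---|---|---|
| Inexact proximal point [2] | $O(\delta^2/\epsilon^2)$ | $O(\delta^2/\epsilon^2)$ | $O(\delta^2/\epsilon^2)$ |
| Algorithm 2 (Thms. 4.1, 4.2, 5.1) | $O(\delta^2/\epsilon^2)$ | $O(\delta^2/\epsilon)$ | $O(\delta^2/\epsilon)$ |
| Lower bound (Thms. 3.3, 4.1) | $\Omega(\delta^2/\epsilon^2)$ | $\Omega(\delta^2/\epsilon)$ | $\Omega(\delta^2/\epsilon)$ |

First, we determine the trade-off between speed and reproducibility for minimization, up to constants. Running $K$ times faster than gradient descent multiplies the optimal deviation by $\Theta(K)$. The new part is the lower bound. It makes no span assumption, allows the two runs to share a random seed, and holds when every number the algorithm receives is exact.

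Second, we separate games from minimization by a factor $1/\epsilon$. The gap closes if the shifts are either revealed or unbiased. In both cases the tolerated error also grows, from the $O(\epsilon)$ of [2] to $O(\sqrt\epsilon)$.

### 1.2 Related Works

**Reproducibility and Stability.** The closest works are [1, 2]. Attia and Koren [5] proved that Nesterov's method is exponentially sensitive to its initialization. Dahl, Paudice and Svendsen [6] gave high-probability reproducibility bounds for the stochastic subgradient method. We know of no earlier reproducibility analysis for shifted queries.

**Inexact Oracles.** Devolder, Glineur and Nesterov [7] observed that a gradient at a shifted point gives a first-order model with error $O(\delta^2)$. They showed that fast methods must accumulate the error of general inexact models, by an argument that uses nonsmooth objectives. Algorithm 1 is a variant of their intermediate gradient method [8], applied to the regularized problem of [2]. Up to a logarithm, its guarantee also follows from the restarted method of Dvurechensky and Gasnikov [9].

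**Error Feedback.** Carrying a rounding error into the next step is standard in compressed optimization [10]. It has been used for compressed models [11] and for variational inequalities with compressed operator values [12]. We apply it to the query points of the extragradient method [13].

**Proof Techniques.** Theorem 3.2 uses a smoothed maximum [14] with hidden random directions [15]. Nonsmooth instability examples [1, 16] also activate different pieces of a maximum in different runs. Our final correlation step is a Gaussian fingerprinting argument, as in [17]. Theorem 3.3 uses Assouad's hypercube argument [18] and a regularized Gibbs measure [19, 20].

## 2 Preliminaries in Algorithmic Reproducibility

**Notation.** The norm is Euclidean, and $\Pi_{\mathcal C}$ is the projection onto $\mathcal C$. A function is $\ell$-smooth if its gradient is $\ell$-Lipschitz. We set $\kappa=\ell D^2/\epsilon$ and assume throughout that $\kappa\ge1$ and $0<\delta\le D$. The symbol $\tilde O$ hides logarithms of $\kappa$ and $D/\delta$. The variable $z$ stands for $x$ in minimization and for $(x,y)$ in minimax problems.

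**Definition 1.** On a query $z$, a *$\delta$-inexact query oracle* selects a shift $e$ with $\|e\|\le\delta$ and returns $F(z+e)$ and $\nabla F(z+e)$. The shift may depend on $F$, the history and random bits. We consider three models:

1. A *silent* oracle returns nothing else.
2. A *reporting* oracle also returns $e$.
3. An *unbiased* oracle is silent, and $e$ has mean zero given the history and the current query.

An algorithm is any measurable, possibly randomized procedure that knows $\ell,D,\epsilon,\delta$, the domain and the initial point. It may query anywhere in the ambient space, and it outputs a feasible point.

**Definition 2.** An algorithm is *$\epsilon$-accurate* in a model if, for every admissible $F$ and every oracle of that model, $\mathbb E F(\hat x)-\min_{\mathcal X}F\le\epsilon$. For minimax problems the requirement is $\max_{y\in\mathcal Y}\mathbb EF(\hat x,y)-\min_{x\in\mathcal X}\mathbb EF(x,\hat y)\le\epsilon$, as in [2].

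**Definition 3.** The *deviation* $\mathrm{Dev}$ of an algorithm is the supremum of $\mathbb E\|\hat z-\hat z'\|^2$ over admissible $F$ and pairs of oracles of the model. Here $\hat z,\hat z'$ are the outputs of two runs from the same initial point.

Our algorithms are deterministic, and their guarantees hold for every realization of the shifts, except in Section 5. Our lower bounds hold whether the two runs use the same seed or independent seeds.

## 3 Inexact Query Oracle for Minimization Problems

**Assumption 1.** The function $F:\mathbb R^d\to\mathbb R$ is convex and $\ell$-smooth. The set $\mathcal X$ is closed and convex, and $x_0\in\mathcal X$ is within distance $D$ of a minimizer of $F$ over $\mathcal X$.

### 3.1 The Price of Acceleration

Following [2], we approximate the unique minimizer of $F_r(x)=F(x)+\frac r2\|x-x_0\|^2$. Algorithm 1 first runs at the accelerated rate. It then reduces its momentum gradually, which removes accumulated error.

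> **Algorithm 1: Regularized Intermediate Gradient Method**
>
> **Input:** $x_0$ and an integer $N$. Set $r=\epsilon/D^2$.
>
> Query $x_0$ and receive a gradient $g_0$. Set $y_0=\Pi_{\mathcal X}(x_0-g_0/(2\ell+r))$ and $z_0=x_0$.
>
> **For** $t=1,\dots,2N$:
> 1. Set $\theta_t=2/(4\sqrt\kappa+(t-N)_+)$ and $\tau_t=\min\{1,1/(4\kappa\theta_t)\}$.
> 2. Query $x_t=(1-\tau_t)y_{t-1}+\tau_tz_{t-1}$ and receive $g_t$.
> 3. Set $z_t=\Pi_{\mathcal X}\big((1-\theta_t)z_{t-1}+\theta_t(x_0-g_t/r)\big)$ and $y_t=(1-\theta_t)y_{t-1}+\theta_tz_t$.
>
> **Output:** $y_{2N}$.

**Theorem 3.1.** *Under Assumption 1, let $N\ge2\sqrt\kappa\ln(2D^2/\delta^2)$ and $\ell\delta^2(1+16\kappa/N)\le\epsilon/2$. In each model, Algorithm 1 is $\epsilon$-accurate, makes $2N+1$ queries, and satisfies*
$$\mathrm{Dev}\le8\kappa\delta^2(1+16\kappa/N).$$

The second term might look like a defect of momentum that a better algorithm could avoid, particularly one that is told each shift. The next theorem rules this out.

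**Theorem 3.2.** *Let $\kappa\ge10^5$, $\ell\delta^2\le\epsilon$ and $T\ge1$. Let $\mathcal X=\mathbb R^d$, with $d$ sufficiently large in terms of these parameters. In each model, every $\epsilon$-accurate algorithm making at most $T$ queries satisfies*
$$\mathrm{Dev}\ge\frac{\kappa^2\delta^2}{13000\,T}.$$

The hard function is a smoothed maximum of linear pieces whose slopes are noisy copies of one hidden vector. The pieces not yet seen are almost tied at every query, so a small shift decides which one appears next. Two runs then estimate the hidden vector from disjoint samples. Revealing the shift does not remove this sampling error, because the noise is part of the objective.

The oracles in the proof are both reporting and unbiased. They move each coordinate by exactly $\delta/\sqrt d$.

### 3.2 Unlimited Queries

The first term in Theorem 3.1 does not decrease with the budget. It is necessary in high dimension, while a reporting oracle permits a smaller deviation in low dimension.

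**Theorem 3.3.** *Let $d\ge2$, $\kappa\ge10^5$ and $\ell\delta^2\le\epsilon/8$.*

*(i) Let $\mathcal X$ be $\mathbb R^d$ or the ball of radius $D/2$ about $x_0$. In each model, every $\epsilon$-accurate algorithm, with any number of queries, satisfies*
$$\mathrm{Dev}=\Omega\big(\min\{\kappa\delta^2,\ d\kappa^2\delta^4/D^2\}\big).$$

*(ii) Under Assumption 1 and with a reporting oracle, an $\epsilon$-accurate algorithm with finitely many queries attains this order.*

The oracles in part (i) do not depend on $F$ and alter only one coordinate. One rounds it stochastically to $\delta\mathbb Z$, and the other to $\delta\mathbb Z+\delta/2$. The two regimes meet at $d=\epsilon/(\ell\delta^2)$.

The three theorems together answer our first question.

**Corollary 3.4.** *There are universal constants $c,C>0$ with the following property. Suppose $\kappa\ge C$, $T\ge C\sqrt\kappa\ln(2D/\delta)$ and $\ell\delta^2(1+\kappa/T)\le c\epsilon$. In each model, the best deviation achievable in all dimensions by $\epsilon$-accurate algorithms with $T$ queries is*
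$$\Theta\big(\kappa\delta^2+\kappa^2\delta^2/T\big).$$

**Remark 3.5.** The optimal deviation $\Theta(\kappa\delta^2)$ requires $\Omega(\kappa)$ queries, and accelerated methods lose a factor $\sqrt\kappa$ up to logarithms. These mirror the conjecture in [1] and the conjecture made in [2] about its regularized framework. Both conjectures concern additive errors, about which we make no claim.

## 4 Inexact Query Oracle for Minimax Problems

**Assumption 2.** The function $F(x,y)$ is convex-concave and $\ell$-smooth on the ambient space. The sets $\mathcal X$ and $\mathcal Y$ are convex and compact, with diameter at most $D$.

Write $\mathcal Z=\mathcal X\times\mathcal Y$ and $\tilde\nabla F=(\nabla_xF,-\nabla_yF)$. One algorithm covers all three models.

> **Algorithm 2: Regularized Extragradient with Query Feedback**
>
> **Input:** $z_0\in\mathcal Z$.
>
> Set $r=\epsilon/(2D^2)$, $\eta=1/(2\ell)$, $\rho=1+1/(8\kappa)$, $N=1+\lceil9\kappa\ln(2D^2/\delta^2)\rceil$ and $c_0=0$. Let $P(v)=\Pi_{\mathcal Z}\big((v+\eta rz_0)/(1+\eta r)\big)$.
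>
> **For** $t=0,\dots,N-1$:
> 1. Query $z_t$, and let $g_t$ be the returned value of $\tilde\nabla F$. Set $w_t=P(z_t-\eta g_t)$.
> 2. Query $w_t-c_t$, and receive $h_t=\tilde\nabla F(w_t-c_t+e_t)$. Set $z_{t+1}=P(z_t-\eta h_t)$.
> 3. Set $c_{t+1}=e_t$ if the oracle is reporting, and $c_{t+1}=0$ otherwise.
>
> **Output:** $\bar w=\sum_t\rho^tw_t/\sum_t\rho^t$.

It makes $O(\kappa\log(2D/\delta))$ queries, all within distance $\delta$ of $\mathcal Z$. Even exact gradients require $\Omega(\kappa)$ queries [21].

### 4.1 Silent Oracle

**Theorem 4.1.** *Under Assumption 2, let $\ell D\delta\le\epsilon/70$. With a silent oracle:*

*(i) Algorithm 2 is $\epsilon$-accurate and satisfies $\mathrm{Dev}\le640\kappa^2\delta^2$.*

*(ii) Every $\epsilon$-accurate algorithm, with any number of queries, satisfies $\mathrm{Dev}\ge\kappa^2\delta^2/324$, already for bi-affine games on two intervals.*

This exceeds the optimal deviation for constrained minimization by a factor of order $\kappa$, which answers our second question. When one player is held at the boundary, a persistent shift of that player's variable acts as an additive error in the other player's gradient. In minimization, convexity permits a strong coupling of this kind only in directions of large curvature.

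### 4.2 Feedback Helps!

With a reporting oracle, $h_t$ is evaluated at $w_t+e_t-e_{t-1}$. These displacements telescope, and the negative terms in the extragradient inequality absorb what remains.

**Theorem 4.2.** *Under Assumption 2, let $\ell\delta^2\le\epsilon/64$. With a reporting oracle, Algorithm 2 is $\epsilon$-accurate and satisfies $\mathrm{Dev}\le512\kappa\delta^2$.*

This order is optimal, by Theorem 3.3(i) with $\mathcal X$ a ball of dimension at least $\epsilon/(\ell\delta^2)$ and $\mathcal Y$ a singleton. Knowing the shifts therefore gains a factor $\kappa$ for games, but only a constant factor for high-dimensional minimization.

## 5 Unbiased Query Oracle for Minimax Problems

Stochastic rounding gives the same improvement without revealing the shifts.

**Theorem 5.1.** *Under Assumption 2, let $\ell\delta^2\le\epsilon/64$. With an unbiased oracle, Algorithm 2 is $\epsilon$-accurate and satisfies $\mathrm{Dev}\le512\kappa\delta^2$.*

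Theorem 3.3(i) again gives a matching lower bound for every budget. Unbiased *additive* noise behaves differently, since its deviation $O(\delta^2/(\epsilon^2T))$ vanishes as $T$ grows [1, 2]. Unbiased shifts of unknown law cannot be averaged away.

## 6 Conclusion

With inexact query points, acceleration has a polynomial cost in reproducibility, and games are less reproducible than minimization. Revealing the shifts or making them unbiased removes the second effect but leaves the first.

Three questions remain. Our upper bounds do not cover budgets within a factor $\log(D/\delta)$ of the exact-oracle complexity. We have not determined the joint dependence on a finite budget and a fixed dimension. Finally, the Hessians of our hard minimization instances vary at scale $\delta$, so a Lipschitz Hessian may allow smaller deviations.

## Appendix A. Optimal Guarantees in the Minimization Case

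In all lower-bound proofs we translate and rescale so that $\ell=D=1$ and the initial point is $0$. This replaces $\epsilon$ by $1/\kappa$, $\delta$ by $\delta/D$, and $\mathrm{Dev}$ by $\mathrm{Dev}/D^2$. The lower bounds in this appendix use only oracles that are both reporting and unbiased. They apply to all three models, because an algorithm may ignore the reported shift.

### A.1 Guarantees of Algorithm 1

*Proof of Theorem 3.1.* Let $\psi(u)=\frac r2\|u-x_0\|^2$, and let $x_r^*$ minimize $F_r=F+\psi$ over $\mathcal X$. Comparison with a minimizer of $F$ gives $\|x_r^*-x_0\|\le D$ and $F_r(x_r^*)\le\min_{\mathcal X}F+\epsilon/2$.

Let $m_t$ be the tangent affine function of $F$ at the point where query $t$ is evaluated. Convexity and smoothness give, as in [7],
$$m_t(u)\le F(u)\le m_t(u)+\ell\|u-x_t\|^2+\ell\delta^2.\tag{1}$$
Define
$$E_t=F_r(y_t)-F_r(x_r^*)+\tfrac r2\|z_t-x_r^*\|^2-\ell\delta^2.$$
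The point $y_0$ minimizes $m_0+\psi+\ell\|\cdot-x_0\|^2$ over $\mathcal X$. Hence (1) gives $E_0\le(\ell+r/2)D^2\le2\ell D^2$.

Fix $t\ge1$ and write $\theta=\theta_t$, $\tau=\tau_t$. The parameter choices ensure
$$\theta\le\tau,\qquad \ell\theta\tau\le r/4\le(1-\theta)r/2,\qquad \theta/\tau\le\theta+4\kappa\theta^2.$$
Let $w=(1-\tau)y_{t-1}+\tau z_t$. Then $w-x_t=\tau(z_t-z_{t-1})$ and $y_t=(1-\theta/\tau)y_{t-1}+(\theta/\tau)w$. Use convexity of $F$, the upper bound in (1) at $w$, and the lower bound at $y_{t-1}$. Adding $\psi(y_t)\le(1-\theta)\psi(y_{t-1})+\theta\psi(z_t)$ yields
$$F_r(y_t)\le(1-\theta)F_r(y_{t-1})+\Big[\theta(m_t+\psi)(z_t)+\tfrac{(1-\theta)r}2\|z_t-z_{t-1}\|^2\Big]+\tfrac\theta\tau\ell\delta^2.$$
The bracket is an $r$-strongly convex function evaluated at its minimizer $z_t$ over $\mathcal X$. It is therefore at most
$$\theta F_r(x_r^*)+\tfrac{(1-\theta)r}2\|x_r^*-z_{t-1}\|^2-\tfrac r2\|x_r^*-z_t\|^2.$$
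Consequently,
$$E_t\le(1-\theta_t)E_{t-1}+4\kappa\theta_t^2\ell\delta^2.\tag{2}$$

For $t\le N$ we have $\theta_t=1/(2\sqrt\kappa)$, so
$$E_N\le2\ell D^2e^{-N/(2\sqrt\kappa)}+2\sqrt\kappa\,\ell\delta^2\le4\sqrt\kappa\,\ell\delta^2.$$
For $t\ge N$, put $j=4\sqrt\kappa+t-N$. Then $E_t\le16\kappa\ell\delta^2/j$ by induction from (2), since
$$\Big(1-\frac2j\Big)\frac1{j-1}+\frac1{j^2}\le\frac1j.$$
Thus $F_r(y_{2N})-F_r(x_r^*)\le\Delta$, where $\Delta=\ell\delta^2(1+16\kappa/N)\le\epsilon/2$. This proves accuracy. By strong convexity, every output is within $\sqrt{2\Delta/r}$ of $x_r^*$. Hence $\mathrm{Dev}\le8\Delta/r$. ∎

### A.2 Lower Bound for a Finite Budget

*Proof of Theorem 3.2.* After normalization, $\epsilon\le10^{-5}$ and $\delta^2\le\epsilon$. Set
$$\sigma=\delta/7,\qquad\tau=6\sigma^2,\qquad G=8\epsilon+2\sigma.$$
Then $\tau\le\epsilon/8$ and $9G^2\le\epsilon$. Below, $o(1)$ refers to $d\to\infty$ with $T,\epsilon,\delta$ fixed, and it is uniform over algorithms. We may assume that exactly $T$ queries are made.

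**Step 1: a random objective.** Draw independent vectors $w,\xi_1,\dots,\xi_{2T}\sim\mathcal N(0,I/d)$. Independently of these, draw $v_1,\dots,v_{2T}$ independently and uniformly from $\{\pm d^{-1/2}\}^d$. For $i\le2T$ and $s=\pm1$, let
$$a_i=-4\epsilon w+\sigma\xi_i,\qquad b_{i,s}=a_i+s\sigma v_i.$$
With $p$ ranging over probability vectors on the $4T$ indices $k=(i,s)$, define
$$S(x)=\max_p\Big\{\sum_kp_k\langle b_k,x\rangle+\frac\tau2(1-\|p\|^2)\Big\}.$$
Then $0\le S(x)-\max_k\langle b_k,x\rangle\le\tau/2$, and $\nabla S(x)=\sum_kp_kb_k$ at the maximizer $p$.

The maximizer has the form $p_k=(\langle b_k,x\rangle-\nu)_+/\tau$ for some $\nu$. Since $p_k\le1$, a piece lying at least $\tau$ below another has weight zero. Deleting such pieces changes neither $S(x)$ nor $\nabla S(x)$.

Let $H(u)=u^2/2$ for $0\le u\le1$ and $H(u)=u-1/2$ for $u\ge1$. Define
$$q(x)=-2\epsilon+2G\,H\big((\|x\|-1)_+\big),$$
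$$F(x)=\max_{0\le\lambda\le1}\big\{\lambda S(x)+(1-\lambda)q(x)+\epsilon\lambda(1-\lambda)\big\}.$$
The function $H((\|x\|-1)_+)$ is the Moreau envelope of the distance to the unit ball. So $q$ is convex, $2G$-Lipschitz and $2G$-smooth.

The function $F$ is convex and satisfies $F\ge\max\{S,q\}$. Its gradient is $\lambda\nabla S+(1-\lambda)\nabla q$, where $\lambda=\Pi_{[0,1]}((S-q+\epsilon)/(2\epsilon))$. In particular, $F$ and $q$ have the same value and gradient wherever $q\ge S+\epsilon$.

**Step 2: the objective is admissible.** Let $M$ be the matrix with columns $\xi_i+sv_i$. Let $\mathcal A$ be the event
$$\|w\|\le2,\qquad\|M\|_{\rm op}^2\le3,\qquad S(w/\|w\|)\le-3\epsilon.$$
The Gram matrix of the vectors $w,\xi_i,v_i$ converges in probability to the identity. Hence $M^\top M\to2I$ and $\langle b_k,w/\|w\|\rangle\to-4\epsilon$, so $\Pr(\mathcal A)=1-o(1)$. On $\mathcal A$, the following hold.

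- *$F$ is $1$-smooth.* The function $S(x)+4\epsilon\langle w,x\rangle$ is the conjugate of a $\tau$-strongly convex function, evaluated at $\sigma M^\top x$. So $S$ is smooth with constant $3\sigma^2/\tau=1/2$. It is also $G$-Lipschitz. The gradient formula shows that $F$ is smooth with constant $\max\{1/2,2G\}+(3G)^2/(2\epsilon)\le1$.
- *$F$ attains its minimum $-2\epsilon$ at $w/\|w\|$.* At that point $q=-2\epsilon\ge S+\epsilon$, and everywhere $F\ge q\ge-2\epsilon$.
- *$F$ and $q$ agree in value and gradient when $\|x\|\ge4$.* There $q-S\ge G(\|x\|-3)-2\epsilon-\tau/2\ge\epsilon$.

Thus $F$ satisfies Assumption 1 on $\mathcal A$.

**Step 3: the runs see disjoint samples.** Let $s_1,\dots,s_{2T}$ be independent fair signs. The first oracle shifts query $t$ by $s_t\delta v_t$, and the second by $s_{T+t}\delta v_{T+t}$. For each fixed objective, both oracles are unbiased. Both report their shifts.

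Define an *ideal* first run as follows. Its query $x_t$ is shifted to $\tilde x_t=x_t+s_t\delta v_t$. If $\|\tilde x_t\|\ge4$, it receives the value and gradient of $q$. Otherwise it receives those of $F_t$, which is built like $F$ but only from the pieces with $i\le t$. The ideal second run is defined in the same way, using the pieces with $T<i\le T+t$.

In the ideal first run, $x_t$ depends only on the seed and on $(a_i,v_i,s_i)_{i<t}$. It is therefore independent of $(\xi_j,v_j,s_j)_{j\ge t}$. For $j>t$ and $s=\pm1$,
$$\langle b_{t,s_t}-b_{j,s},\tilde x_t\rangle=\sigma\delta+\sigma\langle\xi_t+s_tv_t-\xi_j-sv_j,\,x_t\rangle+\sigma\delta s_t\langle\xi_t-\xi_j-sv_j,\,v_t\rangle.$$
If $\|\tilde x_t\|<4$, then $\|x_t\|\le5$. Given any $x_t$ of norm at most $5$, the two inner products on the right have second moments at most $100/d$ and $3/d$.

Now $\sigma\delta=7\sigma^2>\tau$. By Chebyshev's inequality and a union bound, with probability $1-o(1)$ every omitted piece has weight zero at every $\tilde x_t$ of norm below $4$. The same argument applies to the second run.

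Let $\mathcal E$ be the intersection of these events with $\mathcal A$. Then $\Pr(\mathcal E)=1-o(1)$. By induction on $t$, both ideal runs coincide on $\mathcal E$ with the actual runs on $F$.

**Step 4: accuracy forces correlation with $w$.** Let $X$ and $X'$ be the ideal outputs, projected onto the ball of radius $4$. Let $\hat x$ be the actual first output. On $\mathcal E$,
$$\langle a_{2T},X\rangle\le S(X)\le F(X)\le F(\hat x).$$
The last inequality holds because $F=q$ is radially nondecreasing on $\{\|x\|\ge4\}$.

The event $\mathcal A$ depends only on the vectors defining the objective. So accuracy gives $\mathbb E[(F(\hat x)+2\epsilon)\mathbf 1_{\mathcal A}]\le\epsilon$. The integrand is nonnegative, so the same bound holds with $\mathcal E$ in place of $\mathcal A$.

The variable $\langle a_{2T},X\rangle$ has bounded second moment, so its contribution outside $\mathcal E$ is $o(1)$. Therefore $\mathbb E\langle a_{2T},X\rangle\le-\epsilon+o(1)$. Since $\xi_{2T}$ is independent of $X$,
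$$\mathbb E\langle w,X\rangle\ge\tfrac14-o(1).\tag{3}$$

**Step 5: correlation forces deviation.** Let $\bar\xi=\frac1T\sum_{i\le T}\xi_i$. The Gaussian vector $\bar\xi+\frac{\sigma}{4\epsilon T}w$ has zero covariance with each of $a_1,\dots,a_T$. It is thus independent of them, and hence of $X$. Also, $\bar\xi$ is independent of $X'$. With (3), these facts give
$$\mathbb E\langle\bar\xi,X'-X\rangle=\frac{\sigma}{4\epsilon T}\,\mathbb E\langle w,X\rangle\ge\frac{(1-o(1))\,\sigma}{16\epsilon T}.$$
Since $\mathbb E\|\bar\xi\|^2=1/T$, the Cauchy–Schwarz inequality yields
$$\mathbb E\|X-X'\|^2\ge\frac{(1-o(1))\,\delta^2}{112^2\,\epsilon^2T}.$$
Projection is nonexpansive, so the left side is at most $\mathrm{Dev}+64\Pr(\mathcal E^c)$. As $112^2<13000$, the theorem follows for large $d$. ∎

### A.3 Unlimited Queries

*Proof of Theorem 3.3(i).* Write points as $(x,s)\in\mathbb R^{d-1}\times\mathbb R$. Set
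$$\mu=100\epsilon,\qquad\Lambda=160\mu/\delta^2,\qquad n=\min\{d-1,\lceil\Lambda\rceil\},\qquad k=\lceil\Lambda/n\rceil.$$
Then $\Lambda\le kn\le3\Lambda$. For $u,u'\in[-1,1]^n$, define
$$f_u(x)=\frac\mu2\|x\|^2-\frac\mu{2n}\sum_{i\le n}u_i\sin(\sqrt n\,x_i),\qquad\chi(s)=\cos^2(\pi s/\delta),$$
$$F_{u,u'}(x,s)=\chi(s)f_u(x)+(1-\chi(s))f_{u'}(x)+s^2/4.$$
Call $u$ and $u'$ *neighbors* if they differ in at most one coordinate, and there by at most $2/k$.

**Neighbors give admissible objectives.** Let $\varphi=f_u-f_{u'}$. Then
$$|\varphi|\le\frac{\mu}{kn}\le\frac{\delta^2}{160},\qquad\|\nabla\varphi\|^2\le\frac{\mu^2}{k^2n}\le\frac{\mu\delta^2}{160},\qquad|\chi'|\le\frac\pi\delta,\qquad|\chi''|\le\frac{2\pi^2}{\delta^2}.$$
In the Hessian of $F_{u,u'}$:

- the $xx$ block has eigenvalues in $[\mu/2,3\mu/2]$;
- the $ss$ entry $1/2+\chi''\varphi$ lies in $[3/8,5/8]$;
- the mixed block $\chi'\nabla\varphi$ has squared norm at most $\mu/16$.

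Since $\mu/16<(\mu/2)(3/8)$, the Hessian is positive definite. Its norm is at most $5/8+\sqrt\mu/4\le1$.

The function is coercive. At its unconstrained minimizer, stationarity gives $|x_i|\le1/(2\sqrt n)$ for $i\le n$, $x_i=0$ for $i>n$, and $|s|=2|\chi'\varphi|\le\delta$. So Assumption 1 holds for $\mathcal X=\mathbb R^d$. For the ball, the distance condition is automatic.

**Neighbors have close mean outputs.** The first oracle rounds $s$ without bias to one of the two adjacent points of $\delta\mathbb Z$. The second does the same with $\delta\mathbb Z+\delta/2$. Let $m(u)$ and $m'(u)$ be the mean $x$-outputs on $F_{u,u}$ under these two oracles.

On the first grid $(\chi,\chi')=(1,0)$, and on the second $(\chi,\chi')=(0,0)$. So on $F_{u,u'}$, the first run sees exactly the data of $F_{u,u}$, and the second sees exactly the data of $F_{u',u'}$. By Jensen's inequality, $\|m(u)-m'(u')\|\le\sqrt{\mathrm{Dev}}$ for all neighbors, including equal ones. Hence
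$$\|m(u)-m(u')\|\le2\sqrt{\mathrm{Dev}}\qquad\text{for all neighbors }u,u'.\tag{4}$$

**Accuracy forces the mean to move.** Let $u\in\{\pm1\}^n$, padded with zeros to length $d-1$. The minimizer of $f_u$ is $x_u=\gamma u/\sqrt n$, where $\gamma\in(2/5,1/2)$ solves $2\gamma=\cos\gamma$. The point $(x_u,0)$ is feasible for both domains.

Accuracy and strong convexity give $\|m(u)-x_u\|^2\le4\epsilon/\mu=1/25$. Therefore $\langle m(u),u\rangle\ge\sqrt n/5$. Averaging over $u$ and over coordinates, we find an edge of the cube along which one coordinate of $m$ changes by at least $2/(5\sqrt n)$.

Divide that edge into $k$ equal steps and apply (4) to each. This gives
$$\mathrm{Dev}\ge\frac1{25nk^2}\ge\frac{\min\{d-1,\Lambda\}}{225\Lambda^2}=\Omega\Big(\min\Big\{\frac{d\delta^4}{\epsilon^2},\frac{\delta^2}\epsilon\Big\}\Big).\qquad∎$$

*Proof of Theorem 3.3(ii).* Theorem 3.1 with large $N$ gives the bound $O(\kappa\delta^2)$.

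For the other bound, let $K=\{x\in\mathcal X:\|x-x_0\|\le D\}$ and query a fixed finite $\delta$-net of $K$. The shifts are reported, so we can form the maximum $\tilde F$ of the tangent planes at the evaluated points. Every point of $K$ is within $2\delta$ of an evaluated point. Hence $F-2\ell\delta^2\le\tilde F\le F$ on $K$.

Let $r=\epsilon/D^2$, $\beta=4d/\epsilon$ and $V=\tilde F+\frac r2\|\cdot-x_0\|^2$. Output the mean $\hat x$ of the density proportional to $e^{-\beta V}$ on $K$, taken with respect to Lebesgue measure on the affine hull of $K$.

We use the standard bound $\mathbb EV\le\min_KV+d/\beta$. To verify it, translate so that $V$ attains its minimum $0$ at the origin, and let $Z(\beta)=\int_Ke^{-\beta V}$. For $0<\lambda\le1$, convexity gives $V(\lambda x)\le\lambda V(x)$, so $Z(\beta/\lambda)\ge\lambda^dZ(\beta)$. Thus $\beta^dZ(\beta)$ is nondecreasing, and $\mathbb EV=-Z'/Z\le d/\beta$.

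By Jensen's inequality,
$$F(\hat x)\le\mathbb EV+2\ell\delta^2\le\min_{\mathcal X}F+\epsilon/2+\epsilon/4+2\ell\delta^2\le\min_{\mathcal X}F+\epsilon.$$

Two runs produce potentials $V,V'$ with $|V-V'|\le2\ell\delta^2$ on $K$. Each $V_\lambda=(1-\lambda)V+\lambda V'$ is $r$-strongly convex. Under the density proportional to $e^{-\beta V_\lambda}$, the Brascamp–Lieb inequality [22] gives $\operatorname{Var}\langle v,x\rangle\le1/(\beta r)$ for every unit vector $v$. Therefore
$$\Big|\frac{d}{d\lambda}\mathbb E_\lambda\langle v,x\rangle\Big|=\beta\,\big|\operatorname{Cov}_\lambda(\langle v,x\rangle,V'-V)\big|\le2\ell\delta^2\sqrt{\beta/r}.$$
Integrating over $\lambda\in[0,1]$ gives $\mathrm{Dev}\le16d\kappa^2\delta^4/D^2$. Use whichever of the two algorithms has the smaller bound. ∎

## Appendix B. Optimal Guarantees in the Minimax Case

### B.1 General Analysis

Fix $z=(x,y)\in\mathcal Z$. For $u=(u^x,u^y)$, define
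$$Q_z(u)=F(u^x,y)-F(x,u^y),\qquad\psi(u)=\tfrac r2\|u-z_0\|^2,$$
$$G_z(u)=Q_z(u)+\psi(u)-\psi(z),\qquad\Gamma_z(u)=\eta\big(\tilde\nabla F(u)-\nabla Q_z(u)\big).$$
The function $Q_z$ is convex and $\ell$-smooth. Convexity-concavity of $F$ gives $Q_z(u)\le\langle\tilde\nabla F(u),u-z\rangle$. The map $\Gamma_z$ is $1$-Lipschitz and vanishes at $z$.

Write $a_t=\|w_t-z_t\|$ and $b_t=\|z_{t+1}-w_t\|$.

**Lemma B.1.** *Every step of Algorithm 2 satisfies*
$$\eta G_z(w_t)\le\tfrac12\|z_t-z\|^2-\tfrac{1+\eta r}2\|z_{t+1}-z\|^2+\langle\Gamma_z(w_t),e_t-c_t\rangle-\tfrac18(a_t^2+b_t^2)+10\delta^2.$$

*Proof.* The point $P(z_t-\eta g)$ minimizes the $(1+\eta r)$-strongly convex function $\eta\langle g,u\rangle+\eta\psi(u)+\frac12\|u-z_t\|^2$ over $\mathcal Z$. Compare $z_{t+1}$ with $z$ for $g=h_t$, and compare $w_t$ with $z_{t+1}$ for $g=g_t$. Adding the two inequalities gives
$$\begin{aligned}\eta\big[\langle h_t,w_t-z\rangle+\psi(w_t)-\psi(z)\big]\le{}&\tfrac12\|z_t-z\|^2-\tfrac{1+\eta r}2\|z_{t+1}-z\|^2\\&-\tfrac12(a_t^2+b_t^2)+\eta\langle h_t-g_t,w_t-z_{t+1}\rangle.\end{aligned}$$
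The two evaluation points are at most $a_t+3\delta$ apart. So the last term is at most
$$\tfrac12(a_t+3\delta)b_t\le\tfrac14a_t^2+\tfrac38b_t^2+\tfrac92\delta^2.$$

Let $p=w_t+e_t-c_t$, so that $h_t=\tilde\nabla F(p)$ and $\|p-w_t\|\le2\delta$. Smoothness of $Q_z$ gives
$$\begin{aligned}\eta Q_z(w_t)&\le\eta Q_z(p)+\eta\langle\nabla Q_z(p),w_t-p\rangle+\delta^2\\&\le\eta\langle h_t,w_t-z\rangle+\langle\Gamma_z(p),p-w_t\rangle+\delta^2\\&\le\eta\langle h_t,w_t-z\rangle+\langle\Gamma_z(w_t),e_t-c_t\rangle+5\delta^2.\end{aligned}$$
Combining these estimates proves the lemma. ∎

### B.2 Guarantees of Algorithm 2

*Proof of Theorems 4.1(i), 4.2 and 5.1.* Note that $\eta r=1/(4\kappa)$ and $\rho=1+\eta r/2$. In each model we find $W_t\ge0$ with $W_0\le2D^2$, and a constant $B$, such that
$$\eta G_z(w_t)\le W_t-\rho W_{t+1}+15\delta^2+B.\tag{5}$$

**Reporting oracle.** Here $e_t=c_{t+1}$. Since $\Gamma_z$ is $1$-Lipschitz,
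$$\langle\Gamma_z(w_t),c_{t+1}-c_t\rangle\le\langle\Gamma_z(z_{t+1}),c_{t+1}\rangle-\langle\Gamma_z(z_t),c_t\rangle+\delta(a_t+b_t).$$
Moreover, $\delta(a_t+b_t)\le\frac18(a_t^2+b_t^2)+4\delta^2$. Set
$$W_t=\tfrac12\|z_t-z\|^2-\langle\Gamma_z(z_t),c_t\rangle+\tfrac12\delta^2.$$
Because $\|\Gamma_z(z_t)\|\le\|z_t-z\|$, we have $0\le W_t\le\|z_t-z\|^2+\delta^2$. Lemma B.1 now gives
$$\eta G_z(w_t)\le W_t-W_{t+1}-\tfrac{\eta r}2\|z_{t+1}-z\|^2+14\delta^2.$$
The upper bound on $W_{t+1}$ turns this into (5) with $B=0$.

**Unbiased oracle.** Here $c_t=0$. The point $w_t$ is determined before $e_t$ is drawn, so $\mathbb E\langle\Gamma_z(w_t),e_t\rangle=0$. Thus (5) holds in expectation, with $W_t=\frac12\|z_t-z\|^2$ and $B=0$.

**Silent oracle.** Again $c_t=0$, and we take $W_t=\frac12\|z_t-z\|^2$. Let $R=\|z_{t+1}-z\|\le\sqrt2D$. Then
$$\langle\Gamma_z(w_t),e_t\rangle\le\delta R+\tfrac18b_t^2+2\delta^2,\qquad\tfrac{1+\eta r}2R^2=\rho W_{t+1}+\frac{R^2}{16\kappa}.$$
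So (5) holds with $B=\min\{4\kappa\delta^2,\sqrt2D\delta\}$, which bounds $\delta R-R^2/(16\kappa)$.

**Summation.** Multiply (5) by $\rho^t$, sum over $t$, and use convexity of $G_z$. Since $\ln\rho\ge1/(9\kappa)$, we have $\rho^{N-1}\ge2D^2/\delta^2$. Therefore, for every $z\in\mathcal Z$,
$$G_z(\bar w)\le2\ell(16\delta^2+B).\tag{6}$$
In the unbiased model, (6) and the bounds below hold in expectation for each fixed $z$.

Under the hypothesis of each theorem, the right side of (6) is at most $\epsilon/2$. Also $\psi(z)\le\epsilon/2$. Hence $Q_z(\bar w)\le\epsilon$ for all $z$, which is $\epsilon$-accuracy.

Finally, let $z_r^*$ be the saddle point over $\mathcal Z$ of
$$F_r(x,y)=F(x,y)+\tfrac r2\|x-x_0\|^2-\tfrac r2\|y-y_0\|^2.$$
Strong convexity-concavity gives
$$G_{z_r^*}(\bar w)=F_r(\bar w^x,y_r^*)-F_r(x_r^*,\bar w^y)\ge\tfrac r2\|\bar w-z_r^*\|^2.$$
By (6), $\|\bar w-z_r^*\|^2\le8\kappa(16\delta^2+B)$. The point $z_r^*$ is the same in both runs, so $\mathrm{Dev}\le32\kappa(16\delta^2+B)$. This gives all three bounds. ∎

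### B.3 Lower Bound for the Silent Oracle

*Proof of Theorem 4.1(ii).* After normalization, $\delta\le\epsilon$. Take $\mathcal X=[-\frac12,\frac12]$, $\mathcal Y=[-1,0]$ and
$$F_\theta(x,y)=(x+1)(y+\theta).$$
Each $F_\theta$ satisfies Assumption 2. The best response of the second player is always $y=0$, and the value of the game is $\theta-|\theta|/2$.

Let $m(\theta)$ be the mean $x$-output on $F_\theta$ when all shifts are zero. Accuracy implies $\theta m(\theta)+|\theta|/2\le\epsilon$. Hence $m(4\epsilon)\le-1/4$ and $m(-4\epsilon)\ge1/4$.

Suppose $|\theta'-\theta|\le\delta$. The silent oracle for $F_\theta$ with constant shift $(0,\theta'-\theta)$ returns exactly the values and gradients of $F_{\theta'}$. So $|m(\theta)-m(\theta')|\le\sqrt{\mathrm{Dev}}$.

The interval $[-4\epsilon,4\epsilon]$ can be crossed in $\lceil8\epsilon/\delta\rceil\le9\epsilon/\delta$ such steps. Therefore $\sqrt{\mathrm{Dev}}\ge\delta/(18\epsilon)$. ∎
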